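# A SHORT FINITENESS PROOF FOR THE MOST-OFTEN-SELECTED AND THE TIE-BROKEN FILO/LOFI CRISS-CROSS ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper we revisit Zhang's finiteness theorems for two criss-cross pivot rules for linear programming. From a single inequality we prove that the most-often-selected-variable rule is finite with arbitrary tie-breaking. The same argument shows that the first-in-last-out/last-out-first-in (FILO/LOFI) rule is finite if a tie between the two variables of an earlier pivot goes to the one that was selected second. Zhang's theorem allows such ties to be broken arbitrarily, and in that form it is false: we give a linear program with 13 variables on which the algorithm can cycle.

**Key words:** Linear programming, criss-cross method, finiteness, cycling.

## 1 Introduction

In this paper we give a short proof for two theorems of Zhang [12], one of which first needs a correction. The theorems assert that the criss-cross method is finite under the FILO/LOFI rule (Algorithm A2) and under the most-often-selected-variable rule (Algorithm A3). We prove the theorem on A3 at full strength. The theorem on A2 cannot be proved at full strength, because A2 can cycle under the arbitrary tie-breaking that [12] expressly permits. We exhibit such a cycle, and we prove the theorem with a prescribed tie-break. Neither finiteness result assumes nondegeneracy, feasibility or boundedness.

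The criss-cross method goes back to Zionts [13]. Its finite smallest subscript version (Algorithm A1) is due to Chang [3], Terlaky [10] and Wang [11]; see Fukuda and Matsui [7] for another proof and Fukuda and Terlaky [8] for a survey. Zhang's rules were extended to quadratic programming by Akkeleş, Balogh and Illés [1], and to linear complementarity problems by Csizmadia and Illés [5]. The work closest to ours is the theory of s-monotone rules of Csizmadia, Illés and Nagy [6] and A. Csizmadia [4], which treats all three rules together.

The proofs known to us for Zhang's rules list the sign patterns that a tableau can have when a distinguished variable enters or leaves the basis, and then exclude these patterns pair by pair. In [12] this takes a minimal counterexample and six orthogonality computations. We instead treat the two selections of a pivot as separate moves. All selections then have the same form, and one inequality covers every pair. No reduction to a subproblem and no axioms for a class of rules are needed.

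Several ingredients are borrowed. The use of orthogonality goes back to Bland [2] and Terlaky [10]. Our inequality expresses the skew-symmetry of the homogeneous self-dual system of Goldman and Tucker [9]. Looking at the last variable to move is Zhang's idea. As we recall them, the counters in [1, 5] already distinguish the two halves of an exchange pivot, so we claim no novelty for the tie-break itself. To our knowledge, the proof through Lemma 4.1 and the cycling example are new.

Sections 2 and 3 fix the notation and the algorithms. Section 4 gives the finiteness proof, Section 5 the cycling example, and Section 6 some closing remarks.

## 2 Notation

We consider the problem

$$(P)\qquad \text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge 0,$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Its dual $(D)$ maximizes $b^Ty$ subject to $A^Ty+s=c$, $s\ge0$.

A *basis* is a set $B$ of $m$ column indices such that $A_B$ is invertible, and $N$ is its complement. The basic solution $x(B)$ equals $A_B^{-1}b$ on $B$ and zero on $N$. We put

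$$y(B)=A_B^{-T}c_B,\qquad s(B)=c-A^Ty(B).$$

Then $s(B)$ vanishes on $B$, and $c^Tx(B)=b^Ty(B)$.

Let $\bar a_{ij}$ be the entries of $A_B^{-1}A$, with rows indexed by $B$. For $k\in B$, the *dual direction*

$$d(B,k)=A^TA_B^{-T}e_k$$

is row $k$ of this matrix. It has entry $1$ at $k$ and vanishes on $B\setminus\{k\}$.

For $k\in N$, the *primal direction* $p(B,k)$ has entry $1$ at $k$, entry $-\bar a_{ik}$ at each $i\in B$, and zeros elsewhere. It satisfies $Ap(B,k)=0$ and $c^Tp(B,k)=s(B)_k$.

The symmetric difference of sets is denoted by $\triangle$.

## 3 The criss-cross method

All three algorithms follow the same scheme.

**Step 0** Start from any basis $B$.

**Step 1** Let $I=\{i\mid x(B)_i<0\}$ and $J=\{i\mid s(B)_i<0\}$. If both sets are empty, stop: $B$ is optimal. Otherwise select $k\in I\cup J$. Go to Step 2 if $k\in I$, and to Step 3 if $k\in J$.

**Step 2** Let $S=\{j\in N\mid \bar a_{kj}<0\}$. If $S$ is empty, stop: $(P)$ is infeasible. Otherwise select $j\in S$, replace $k$ by $j$ in $B$, and return to Step 1.

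**Step 3** Let $T=\{i\in B\mid \bar a_{ik}>0\}$. If $T$ is empty, stop: $(D)$ is infeasible. Otherwise select $i\in T$, replace $i$ by $k$ in $B$, and return to Step 1.

As in [12], the selection in Step 1 is called *active*, and the one in Step 2 or 3 *passive*. We call the members of $I\cup J$, $S$ or $T$ the *candidates* of the respective selection. The algorithms differ in the candidate they prefer.

**Smallest subscript rule (A1).** Select the smallest candidate.

**FILO/LOFI rule (A2).** Select a candidate that has taken part in a pivot most recently. If no candidate has taken part in one, the choice is free.

**Most-often-selected-variable rule (A3).** Select any candidate that has taken part in the largest number of pivots.

In A2, we speak of a *tie* when the two most recent candidates last moved in the same pivot. One of them is then basic and the other nonbasic, so ties occur only in Step 1. Zhang allows either choice. We say that a tie is broken *passive-first* if it goes to the index that was selected passively in that earlier pivot.

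We now number the individual selections $\tau=1,2,\dots$, so that pivot $r$ consists of selections $2r-1$ and $2r$. The active index of a pivot is never a candidate in its passive selection, so it makes no difference whether the history is updated after each pivot or after each selection. Hence A3 prefers the candidates *selected most often*, and A2 with passive-first ties prefers the candidate *selected most recently*.

Let $C_\tau$ be the set of candidates at selection $\tau$, and let $t_\tau\in C_\tau$ be the index selected. Starting from the initial basis $B_1$, define

$$B_{\tau+1}=B_\tau\,\triangle\,\{t_\tau\}.$$

Thus $B_\tau$ is the current basis $B$ in Step 1, the set $B\setminus\{k\}$ in Step 2, and the set $B\cup\{k\}$ in Step 3.

## 4 Finiteness of the criss-cross variants

The following lemma holds no matter how candidates are chosen.

**Lemma 4.1** *Let $\alpha<\beta$ be two consecutive times at which the same index $t$ is selected. Then some index in $C_\alpha\cup C_\beta$ is selected strictly between $\alpha$ and $\beta$.*

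**Proof.** To each selection $\tau$ we attach a triple $(x,y,\lambda)$ and the vector $s=\lambda c-A^Ty$, as follows.

| | $x$ | $y$ | $\lambda$ | $s$ | $c^Tx-b^Ty$ |
|---|---|---|---|---|---|
| Step 1 | $x(B)$ | $y(B)$ | $1$ | $s(B)$ | $0$ |
| Step 2 | $0$ | $-A_B^{-T}e_k$ | $0$ | $d(B,k)$ | $x(B)_k$ |
| Step 3 | $p(B,k)$ | $0$ | $0$ | $0$ | $s(B)_k$ |

In each line, $Ax=\lambda b$ and $c^Tx-b^Ty\le0$. Moreover, $x$ vanishes outside $B_\tau$, $s$ vanishes on $B_\tau$, and the candidates are exactly the indices at which $w=x+s$ is negative.

Use unprimed letters for selection $\alpha$ and primed letters for selection $\beta$. Then

$$\sum_{i\in B_\alpha\triangle B_\beta}w_iw_i'\;=\;x^Ts'+s^Tx'\;=\;\lambda'(c^Tx-b^Ty)+\lambda(c^Tx'-b^Ty')\;\le\;0.\tag{4.1}$$

The index $t$ is selected exactly once at the times $\alpha,\dots,\beta-1$, so it belongs to $B_\alpha\triangle B_\beta$. Its term is positive, since $w_t<0$ and $w'_t<0$. Hence some other $i\in B_\alpha\triangle B_\beta$ has $w_iw'_i<0$, and so $i\in C_\alpha\cup C_\beta$. As $i\in B_\alpha\triangle B_\beta$ and $i\neq t$, it is selected strictly between $\alpha$ and $\beta$. **Q.E.D.**

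**Theorem 4.1** *For every problem $(P)$ and every initial basis:*

*(a) Algorithm A3 is finite, however its ties are broken.*

*(b) Algorithm A2 is finite if its ties, with at most finitely many exceptions, are broken passive-first.*

**Proof.** Suppose that a run is infinite, and let $F$ be the set of indices selected infinitely often. Choose $\tau_0$ so that from time $\tau_0$ on only members of $F$ are selected and, in (b), all ties are broken passive-first.

Below we choose $t\in F$ and a time $\alpha\ge\tau_0$ at which $t$ is selected. Let $\beta$ be the next such time. Lemma 4.1 gives an index $i\in C_\alpha\cup C_\beta$ that is selected strictly between $\alpha$ and $\beta$. In particular, $i\in F\setminus\{t\}$. We show that the rule strictly prefers $i$ to $t$ at both times, which contradicts the selection of $t$ at one of them.

(a) Let $t$ be the last member of $F$ to receive its $\tau_0$-th selection, and let $\alpha\geq\tau_0$ be the time of that selection. Before $\alpha$, the index $t$ has been selected $\tau_0-1$ times and $i$ at least $\tau_0$ times. Before $\beta$, the index $t$ has been selected $\tau_0$ times and $i$ at least $\tau_0+1$ times.

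(b) Let $t$ be the last member of $F$ to make its first appearance in the sequence $t_{\tau_0},t_{\tau_0+1},\dots$, and let $\alpha$ be the time of that appearance. In each of the intervals $[\tau_0,\alpha)$ and $(\alpha,\beta)$, the index $i$ is selected and $t$ is not. So $i$ is the more recently selected index both at $\alpha$ and at $\beta$. **Q.E.D.**

The choice $t=\max F$ proves the finiteness of A1 in the same way.

## 5 Cycling under arbitrary tie-breaking

This section is not needed for the proof above. It shows that the condition in Theorem 4.1(b) cannot be dropped.

**Theorem 5.1** *There is a problem $(P)$ with $m=7$ and $n=13$ on which Algorithm A2 has an infinite run. In this run every tie is broken in favor of the index in $I$.*

**Proof.** Minimize $z=x_5+x_6+x_7+x_8$ subject to $x\ge0$ and

$$
\begin{aligned}
x_4&=x_2+x_5-x_7\\
x_8&=-x_1+x_3+x_6\\
x_9&=3-x_1+6x_2-4x_3+6x_5-3x_6\\
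x_{10}&=3-5x_2+6x_3-4x_5+6x_6+x_7\\
x_{11}&=3-2x_1+x_2-6x_3-4x_6-x_7\\
x_{12}&=3+x_1-8x_2-6x_5-x_6+2x_7\\
x_{13}&=13-2x_1+x_2+3x_3+3x_5+5x_6+2x_7 .
\end{aligned}\tag{5.1}
$$

This problem is invariant under the permutation of indices

$$\sigma=(1\ 2\ 3\ 4)(5\ 6\ 7\ 8)(9\ 10)(11\ 12).$$

Indeed, replacing each $x_i$ by $x_{\sigma(i)}$ preserves $z$ and interchanges the first two equations. After substituting for $x_4$ and $x_8$, it also interchanges the equations for $x_9$ and $x_{10}$, interchanges those for $x_{11}$ and $x_{12}$, and preserves the last one.

Start with $N=\{1,2,3,5,6,7\}$ and rank the indices as

$$\{5,12\}\succ7\succ4\succ10\succ6\succ9\succ13\succ11\succ3\succ8\succ2\succ1,\tag{5.2}$$

where braces mean equal rank. After each pivot, move its two indices jointly to the top. A highest-ranked candidate is then always a legal choice for A2, because the initial ranking decides only among indices that have never moved.

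The table shows the first 13 pivots. For each pivot it gives positive multiples of the two vectors $w$ from the proof of Lemma 4.1: first $x(B)+s(B)$, then the direction $p$ or $d$. The negative entries mark the candidates, and the selected one is in bold. Indices 2 and 3 are nonbasic throughout these pivots.

Each line can be checked by substitution in (5.1). The vector $x(B)$ solves (5.1), and $p$ solves its homogeneous version. The expressions $z-\sum_j s(B)_jx_j$ and $\sum_j d_jx_j$ are constant on the solutions of (5.1).

| Pivot | $N\setminus\{2,3\}$ | Vector | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|--:|--:|--:|--:|--:|--:|--:|--:|--:|--:|--:|--:|--:|
| 1 | 1,5,6,7 | $x+s$ | **−1** | 0 | 1 | 0 | 1 | 2 | 1 | 0 | 3 | 3 | 3 | 3 | 13 |
| | | $p$ | 1 | 0 | 0 | 0 | 0 | 0 | 0 | −1 | **−1** | 0 | −2 | 1 | −2 |
| 2 | 5,6,7,9 | $x+s$ | 3 | −6 | 5 | 0 | **−5** | 5 | 1 | −3 | 1 | 3 | −3 | 6 | 7 |
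| | | $p$ | 6 | 0 | 0 | 1 | 1 | 0 | 0 | −6 | 0 | **−4** | −12 | 0 | −9 |
| 3 | 6,7,9,10 | $4(x+s)$ | 30 | 1 | −10 | 3 | 3 | −10 | **−1** | −30 | 4 | 5 | −48 | 24 | 1 |
| | | $4p$ | 6 | 0 | 0 | **−3** | 1 | 0 | 4 | −6 | 0 | 0 | −16 | 8 | −1 |
| 4 | 4,6,9,10 | $3(x+s)$ | 27 | 1 | −9 | 1 | 3 | **−9** | 3 | −27 | 3 | 4 | −48 | 24 | 0 |
| | | $p$ | 9 | 0 | 0 | 0 | 2 | 1 | 2 | −8 | 0 | 0 | −24 | 0 | **−3** |
| 5 | 4,9,10,13 | $x+s$ | 9 | 0 | 0 | 0 | 1 | 0 | 1 | −9 | −1 | **−1** | −16 | 8 | 1 |
| | | $9p$ | 45 | 0 | 0 | 0 | 11 | 7 | 11 | −38 | 0 | 9 | −129 | **−6** | 0 |
| 6 | 4,9,12,13 | $6(x+s)$ | 414 | 24 | 0 | 24 | 94 | 56 | 94 | −358 | 3 | 72 | **−1128** | 9 | 6 |
| | | $2d$ | 0 | −120 | 0 | −120 | 0 | 0 | 0 | 0 | −15 | 0 | 2 | **−43** | −16 |
| 7 | 4,9,11,13 | $129(x+s)$ | 441 | −24 | 0 | −24 | −47 | −112 | −47 | −553 | −3 | **−144** | 9 | 1128 | 57 |
| | | $43d$ | 0 | −8 | 0 | −8 | 0 | 0 | 0 | 0 | 42 | 43 | 3 | 0 | **−24** |
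| 8 | 4,9,10,11 | $24(x+s)$ | 72 | −8 | 0 | −8 | −8 | **−16** | −8 | −88 | 18 | 19 | 3 | 192 | 48 |
| | | $72d$ | 0 | −16 | 72 | −16 | 0 | 72 | 0 | 0 | −6 | **−13** | 3 | 0 | 0 |
| 9 | 4,6,9,11 | $13(x+s)$ | 21 | −17 | 57 | −17 | −3 | 57 | **−3** | −21 | 5 | 48 | 4 | 72 | 112 |
| | | $13d$ | 0 | −1 | −2 | 12 | 0 | **−2** | 13 | 0 | −2 | 0 | 1 | 0 | 0 |
| 10 | 4,7,9,11 | $2(x+s)$ | **−3** | −7 | 0 | 50 | 0 | 3 | 57 | 6 | −8 | 24 | 5 | 0 | 47 |
| | | $2d$ | 2 | −3 | 2 | 24 | 0 | 0 | 27 | 0 | **−4** | 0 | 3 | 0 | 0 |
| 11 | 1,4,7,11 | $4(x+s)$ | **−8** | −2 | −8 | 4 | 0 | 3 | 6 | 3 | 3 | 30 | −2 | 9 | 67 |
| | | $2p$ | 2 | 0 | 0 | 0 | 0 | **−1** | 0 | −3 | 1 | −6 | 0 | 3 | −9 |
| 12 | 4,6,7,11 | $2(x+s)$ | 3 | −3 | 8 | 2 | 0 | 8 | 5 | **−3** | 3 | 6 | 1 | 9 | 20 |
| | | $2d$ | 0 | 1 | −8 | 0 | 0 | **−6** | −1 | 2 | 0 | 0 | −1 | 0 | 0 |
| 13 | 4,7,8,11 | $6(x+s)$ | 3 | −5 | −8 | 6 | 0 | 3 | 11 | 8 | 6 | 36 | **−1** | 18 | 87 |
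| | | $6p$ | −1 | 0 | 0 | 0 | 0 | **−1** | 0 | 0 | 4 | −6 | 6 | 0 | −3 |

In every line the bold entry belongs to a highest-ranked candidate. There are two ties: between $7\in I$ and $4\in J$ at pivot 9, and between $1\in I$ and $9\in J$ at pivot 10. Both go to the index in $I$.

After pivot 13 we have $N=\{2,3,4,6,7,8\}$, and the ranking is

$$\{6,11\}\succ8\succ1\succ9\succ7\succ10\succ13\succ12\succ4\succ5\succ3\succ2.$$

These are the images under $\sigma$ of the initial nonbasis and of (5.2). By the invariance of the problem, the run can continue with the images of the 13 pivots under $\sigma$, then under $\sigma^2$, and so on. Since $\sigma^4$ is the identity, the basis and the ranking recur every 52 pivots. **Q.E.D.**

The example locates the gap in the proof of Theorem 4.1 of [12]. There $x_t$ enters a basis $B$ actively in exchange for $x_v$, and later leaves a basis $B'$ actively. Inequality (4.7) of [12] asserts that $s(B')_i\ge0$ for every $i\in B\setminus B'$, since otherwise $i$ would have been preferred to $t$. But if $v$ has not moved in the meantime, it is only tied with $t$. Pivots 1 and 10 above show this situation, with $t=1$, $v=9$ and $s(B')_9=-4$. Passive-first tie-breaking would select index 9 at pivot 10.

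## 6 Conclusions

The finiteness of A1, of A3, and of A2 with passive-first ties comes from one fact. Between two consecutive selections of an index, the method must select another index that competed with it on at least one of the two occasions. The linear algebra enters only through inequality (4.1), and each rule only determines the index to which this fact is applied.

By Theorem 5.1, any finiteness statement for the FILO/LOFI criss-cross method must restrict the tie between the two indices of a pivot. Our comments on [12] refer to the 1997 report. We have not checked the tie conventions of its journal version or of [1, 4, 5, 6], and we make no claim that those papers are affected.
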